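# Class Imbalance in Anomaly Detection: A Rigorous Solution and the Optimal Training Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pezzicoli, Ros, Landes and Baity-Jesi model anomaly detection by a teacher-student perceptron with a learned bias. They solve it under a replica-symmetric ansatz and observe numerically that the best fraction of anomalies in the training set is not one half. We prove that their solution is exact, for every sample ratio and every imbalance, at temperature $T=0$ and at every $T\ge1$. At the remaining temperatures it is exact when data are scarce or the resampling is strong. We then determine the optimal training fraction in two regimes, at every temperature. With scarce data it exceeds one half by an explicit multiple of the difference of the class variances. With abundant data and anomalies of frequency $\rho_0\to0$, the fraction that maximizes the overlap is asymptotic to $3/(2\log(1/\rho_0))$ at $T=0$ and to $1/(2\log(1/\rho_0))$ at $T>0$. The fraction that maximizes the balanced accuracy tends to $3-\sqrt6$ at $T=0$ and to zero at $T>0$.

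## 1 INTRODUCTION

When one class is rare, the training set is usually resampled until both classes have equal size. Pezzicoli et al. [1] examine this practice in a model where all inputs come from one Gaussian population and a biased teacher perceptron marks the anomalies. Their main result is a replica-symmetric (RS) formula for the free energy of the student. Numerical solutions of the resulting equations show that the best training fraction can lie on either side of $1/2$. The formula rests on an unproved ansatz, and no law for the optimum is given. We address both points.

**Contributions.**

1. **The RS solution is exact** at $T=0$ and at $T\ge1$, with no restriction on the other parameters, and in two further regimes at every temperature (Theorem 1).
2. **With scarce data the optimum lies above $1/2$**, and we compute the first-order shift. At $T>0$ we also locate a threshold beyond which the student collapses to a constant classifier (Theorem 2).
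3. **With abundant data and rare anomalies the optimum obeys sharp laws**, which depend on the metric and on whether $T=0$. For the overlap, balanced training needs asymptotically twice as many samples as optimal training (Theorem 3).

**Related work.** Rigorous RS formulas are known for the spherical perceptron with nonnegative margin [2], for Bayes-optimal generalized linear models [3], and for smooth convex losses [4, 5]. The student of [1] is not Bayes-optimal, its loss counts errors, and some of its effective margins are negative.

Parisi-type formulas for nonconvex spherical perceptrons appeared in 2026. See [6], and [7] for an account that includes pattern-dependent potentials. They optimize over an infinite-dimensional order parameter and do not by themselves decide when the optimum is RS. Upper bounds of the kind in Proposition 3 are known [5, Theorem 2.1], and we include a short proof only for completeness. What Theorem 1 adds is the matching lower bound.

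Resampling and reweighting have been analysed for mixtures of two populations [8, 9]. We know of no earlier asymptotic law, rigorous or heuristic, for the optimal fraction in the model of [1].

Our proofs borrow three ideas. Conditioning on approximate message passing (AMP) is due to Bolthausen [10] and was applied to Ising perceptrons in [11, 12]. Deriving Ghirlanda–Guerra identities at a contact point with a test function is due to Mourrat [13]. Boosting a moment bound by concentration goes back to Frieze [14].

## 2 FRAMEWORK

### 2.1 Type of Imbalance

Write $\varphi,\Phi$ for the standard Gaussian density and distribution function, and $z,z'$ for independent standard Gaussians. The teacher is $(w^0,b_0)$, with $|w^0|^2=N$. An input $S\sim\mathcal N(0,I_N)$ has field $y=w^0\cdot S/\sqrt N$ and label $g=\operatorname{sign}(y+b_0)$. Anomalies have label $+1$ and frequency $\rho_0=\Phi(b_0)$.

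The training set has $P=\lfloor\alpha N\rfloor$ independent inputs. Of these, $\lfloor\rho P\rfloor$ are conditioned on $g=1$ and the rest on $g=-1$, where $\rho=\rho_{\rm train}\in(0,1)$. We measure the strength of the resampling by
$$\Omega=\frac{\rho(1-\rho_0)}{(1-\rho)\rho_0}.$$

### 2.2 Model

**Problem setting.** Let $\beta=1/T\in(0,\infty]$ and $f(x)=e^{-\beta}+(1-e^{-\beta})\mathbf 1_{x>0}$. Thus each error costs one unit, as in the calculation of [1]. The student is drawn from the Gibbs measure with partition function
$$Z=\int\prod_{i\le P}f\Big(g_i\Big(\frac{w\cdot S_i}{\sqrt N}+b\Big)\Big)\,dw\,\pi(b)\,db,$$
where $dw$ is the uniform probability on $|w|^2=N$. The flat measure on $b$ used in [1] makes $Z$ infinite at $T>0$. We therefore fix a positive continuous probability density $\pi$, on which no result depends.

**Metrics.** Put
$$R=\frac{w\cdot w^0}{N},\qquad\theta=\sqrt{1-R^2},\qquad m=\frac{g(Ry+b)}\theta.$$
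The test errors on the two classes are $\epsilon_\pm=\mathbb E[\Phi(-m)\mid g=\pm1]$. The balanced accuracy is $a_{\rm bal}=1-(\epsilon_++\epsilon_-)/2$.

"With high probability" (w.h.p.) always refers to $N\to\infty$. For a given metric, we say that $\rho'$ **beats** $\rho$ if there is a constant $c$ such that w.h.p. the metric is above $c$ after training at $\rho'$ and below $c$ after training at $\rho$.

## 3 THEORETICAL ANALYSIS

### 3.1 Statistical Mechanics Approach

Let $(g,y)$ have the training distribution. Define
$$L(u)=\log\big(e^{-\beta}+(1-e^{-\beta})\Phi(u)\big),\qquad \ell=L',\qquad\psi(t)=\tfrac12\big(t-\log(1+t)\big).$$
Eliminating the conjugate variables from the RS expression of [1] gives the free entropy
$$\mathcal F(R,b,t)=\log\theta+\psi(t)+\alpha\,\mathbb E L(u),\qquad u=\sqrt{1+t}\,m+\sqrt t\,z.$$
Here $t=(q-R^2)/(1-q)\ge0$, where $q$ is the overlap between two students.

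We allow $b=\pm\infty$, which describes a constant classifier, and set $\mathcal F=-\infty$ at $|R|=1$. Then $\mathcal F(R,b)=\inf_t\mathcal F(R,b,t)$ is upper semicontinuous on $[-1,1]\times[-\infty,\infty]$. Let $\mathcal F^*$ be its maximum and $\mathcal M$ its set of maximizers.

With $Y=|y+b_0|$, $a=R/\theta$ and $s=(b-Rb_0)/\theta$, we have $m=aY+gs$. Stationarity in $t,s,a$ gives the saddle-point equations
$$t=\alpha\,\mathbb E\ell(u)^2,\qquad \mathbb E[g\,\ell(u)]=0,\qquad\alpha\sqrt{1+t}\;\mathbb E[Y\ell(u)]=R\theta.\tag{1}$$

### 3.2 Theoretical Results

**Exactness of the RS solution.**

**Theorem 1.** *Let $\alpha>0$, $\rho\in(0,1)$ and $b_0\in\mathbb R$. Assume one of the following:*

- *(i) $T=0$;*
- *(ii) $T\ge1$;*
- *(iii) $T>0$ and $\alpha\sup\ell'^2<1$;*
- *(iv) $T>0$ and $|\log\Omega|>C_T$, where $C_T$ is the constant in (14).*

*Then $N^{-1}\log Z\to\mathcal F^*$ in probability, and the student's $(R,b)$ lies w.h.p. in any given neighborhood of $\mathcal M$. Each point of $\mathcal M$ either is $(0,\pm\infty)$ or solves (1) for some $t$. At $T=0$, the set $\mathcal M$ is a single finite point, and every solution of (1) has this value of $(R,b)$.*

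At $T=0.5$, numerical evaluation gives $\sup\ell'^2\approx0.33$. Case (iii) thus contains the main setting of [1], which is $T=0.5$ and $\alpha=1.1$.

**Optimal train imbalance with scarce data.** Let $v_\pm=\operatorname{Var}(y\mid g=\pm1)$ and $\ell_0=\ell(0)=\sqrt{2/\pi}\tanh(\beta/2)$. If $\rho_0<1/2$, then $v_->v_+$.

**Theorem 2.** *Fix $T\ge0$ and $\rho_0<1/2$.*

*(a) For all small $\alpha$, one fraction $\rho_R$ beats every other for the overlap, and one fraction $\rho_{\rm bal}$ beats every other for the balanced accuracy. They satisfy*
$$\rho_R=\frac12+\frac{\ell_0^2(1-\ell_0^2)}4(v_--v_+)\,\alpha+O(\alpha^2),$$
$$\rho_{\rm bal}=\frac12+\frac{\ell_0^2(3-2\ell_0^2)}{16}(v_--v_+)\,\alpha+O(\alpha^2).$$

*(b) Let $T>0$ and $\rho_1<1/(1+e^\beta)$. For all small $\alpha$ and all $\rho$ with $\min(\rho,1-\rho)\le\rho_1$, we have $R\to0$ and $|b|\to\infty$ in probability. If instead $\rho$ is fixed with $\min(\rho,1-\rho)>1/(1+e^\beta)$, then $R/\alpha$, evaluated on $\mathcal M$, has a positive limit as $\alpha\to0$.*

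**Optimal train imbalance with abundant data.** Let $\Lambda=\log(1/\rho_0)$, and define $\hat\rho$ by the following table. The error is $\theta$ for the overlap and $1-a_{\rm bal}$ for the balanced accuracy.

| Metric | $T$ | $\hat\rho$ | $\alpha\times$ error at $\hat\rho$ | $\alpha\times$ error at $1/2$ |
|---|---|---|---|---|
| $R$ | $0$ | $\dfrac3{2\Lambda}$ | $\dfrac1{2\rho_0\Lambda^2}$ | $\dfrac1{\rho_0\Lambda^2}$ |
| $R$ | $>0$ | $\dfrac1{2\Lambda}$ | $\dfrac T{2\rho_0\Lambda}$ | $\dfrac T{\rho_0\Lambda}$ |
| $a_{\rm bal}$ | $0$ | $3-\sqrt6$ | $\dfrac{5+2\sqrt6}{4\Lambda}$ | $\dfrac5{2\Lambda}$ |
| $a_{\rm bal}$ | $>0$ | $\sqrt{\dfrac{\beta}{2(1-e^{-\beta})\Lambda}}$ | $\dfrac T2$ | $T$ |

**Theorem 3.** *Fix $T\ge0$, a metric and $\varepsilon>0$. If $\rho_0$ is small enough and $\alpha\ge\alpha_1(T,\varepsilon,\rho_0)$, then $\hat\rho$ beats every $\rho\in(0,1)$ with $|\rho/\hat\rho-1|\ge\varepsilon$. The last two columns hold up to a factor $1+o(1)$ as $N\to\infty$, then $\alpha\to\infty$, then $\rho_0\to0$.*

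Theorem 1 is proved in Appendices A–D, Theorem 2 in Appendix E and Theorem 3 in Appendix F.

## 4 DISCUSSION

For rare anomalies, the overlap-optimal fraction starts at $1/2$, first rises with $\alpha$, and eventually falls far below $1/2$. This proves, at every temperature, the non-monotonic behaviour seen numerically in [1]. Theorem 2(b) qualifies the smooth dependence on $\rho$ reported there, since the limiting overlap can vanish on a whole interval of fractions.

The logarithmic law has a simple reading. Near the teacher's boundary, anomalies are $\Omega$ times denser than normal samples. Appendix F shows that $1/\theta$ is linear in the number of normal samples but grows only as a power of $\log\Omega$. Most of the budget should therefore go to normal samples.

Three limitations remain.

- For $0<T<1$ outside cases (iii) and (iv), we prove only that $\mathcal F^*$ is an upper bound. Theorems 2 and 3 do not need equality there.
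- We do not prove that $\mathcal M$ is a single point for general $T>0$.
- Theorem 3 concerns iterated limits, so it need not be accurate at moderate $\rho_0$.

## 5 CONCLUSION

The RS description of this model is exact over a wide range of parameters, although the loss is nonconvex. Balanced training is optimal in the limit of vanishing data. When data are abundant and anomalies are rare, it can double the number of samples needed.

# Appendix

## A SINGLE-SAMPLE IDENTITIES

With $\kappa=1/(e^\beta-1)$, we have $\ell=\varphi/(\kappa+\Phi)$ and $\ell'=-\ell(u+\ell)$. The function $\ell'$ is bounded. At $T=0$, also $\ell'<0$ and $u_-\le\ell\le1+u_-$, where $u_-=\max(-u,0)$.

The density $f(u+\xi)e^{-L(u)}\varphi(\xi)$ has mean $\ell$, variance $1+\ell'$, and relative entropy at most $-L$ with respect to $\varphi$. Hence
$$\ell'\ge-1,\qquad\ell^2\le-2L.\tag2$$
Gaussian integration by parts gives $\partial_t\mathbb EH(u)=\mathbb E[uH'+H'']/(2(1+t))$ at fixed $m$. Therefore
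$$\partial_t\mathcal F=\frac{t-\alpha\mathbb E\ell^2}{2(1+t)},\qquad\partial_t\mathbb E\ell^2=\frac{\mathbb E[\ell'^2-\ell^2-2\ell^2\ell']}{1+t}\le\frac{\mathbb E[\ell'^2+\ell^2]}{1+t}.\tag3$$
In particular, every minimizer in $t$ at finite $b$ is positive and satisfies $t=\alpha\mathbb E\ell^2$.

For a function $F$, write $P_rF(x)=\mathbb EF(x+\sqrt r z')$ and $F^{[p]}=P_{1-p}F(\sqrt p\,z)$. For $u\in\mathbb R$, let $(X_r)_{r\le1}$ be Brownian motion started at $u$ and reweighted by $f(X_1)e^{-L(u)}$. Put
$$U_r=\frac{X_r}{\sqrt{1-r}},\qquad\chi(u,r)=\mathbb E\,\ell'(U_r)^2,\qquad\omega=\frac{\ell'^2}\ell=\ell\,(u+\ell)^2,$$
$$f_u(\xi)=f(u+\ell(u)+\xi)\,e^{-\ell(u)\xi-\ell(u)^2/2-L(u)}.$$
Then $\omega$ is bounded, and $f_u\varphi$ is a centered probability density.

**Lemma 1.**

- *(a) $\chi(u,r)=\sqrt{1-r}\,\ell(u)\,\mathbb E\,\omega(\sqrt{1-r}\,u+\sqrt r z)$. Thus $\chi$ extends continuously to $r=1$, and $\chi\le\min\{\sup\ell'^2,\ \ell(u)\sup\omega\}$.*
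- *(b) At $T=0$, $\chi(u,r)\le-\ell'(u)$.*
- *(c) $\displaystyle\mathbb Ef_u^{[p]}\log f_u^{[p]}=\frac12\int_0^p\!\int_0^r\frac{\chi(u,r')}{(1-r')^2}\,dr'\,dr$ for $p<1$.*

*Proof.* (a) Let $U=(u+\sqrt rz)/\sqrt{1-r}$. Then $\chi=(1-e^{-\beta})e^{-L(u)}\mathbb E[\varphi(U)\omega(U)]$. Complete the square.

(b) The function $V=\log P_{1-r}f$ solves $2V_r+V_{xx}+V_x^2=0$, and $X$ has drift $V_x$. By Itô's formula, $dV_x=V_{xx}\,dB$, and $V_{xx}=\ell'(U_r)/(1-r)$ has drift $-V_{xx}^2$. So $c_r=-\ell'(U_r)$ has drift $-c_r(1-c_r)/(1-r)$. At $T=0$ we have $c_r\in[0,1]$, whence $\mathbb Ec_r^2\le\mathbb Ec_r\le c_0$.

(c) By Cameron–Martin, $X_r-u-r\ell(u)$ is Brownian motion reweighted by $f_u$ at time 1. Its drift is $\int_0^rV_{xx}\,dB$. By Girsanov's theorem, its relative entropy up to time $p$ is half the integrated mean square of this drift. ∎

We call $(R,b,t)$ **stable** if $|R|<1$, $b$ is finite, and
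$$t=\alpha\,\mathbb E\ell(u)^2,\qquad\sup_{0\le r\le1}\alpha\,\mathbb E\chi(u,r)<1.\tag4$$
At $r=0$ the inequality is the de Almeida–Thouless condition $\alpha\mathbb E\ell'^2<1$.

## B FRACTIONAL MOMENTS

Let $G_i$ be $O(n)$ independent standard Gaussian vectors in $\mathbb R^n$. Let $F_i>0$ be functions with uniformly Lipschitz logarithms, and let $dv$ be the uniform probability on the unit sphere. Define
$$\mathcal Z=\int\prod_iF_i(G_i\cdot v)\,dv,\qquad A_\gamma(p)=\frac1n\sum_i\log\mathbb E\big(F_i^{[p]}\big)^\gamma.$$

**Lemma 2.** *As $n\to\infty$, the following hold.*

*(a) If $p\ge0$, $\gamma>0$ and $c=1-p-\gamma>0$, then*
$$n^{-1}\log\mathbb E\mathcal Z^\gamma\le A_\gamma(p)+\gamma\,\psi(1/c-1)+o(1).$$

*(b) If $1<\gamma<2$, then*
$$n^{-1}\log\mathbb E\mathcal Z^\gamma\le\sup_{0\le p<1}\big[A_\gamma(p)-(\gamma-1)\psi(-p)\big]+o(1).$$

*Proof.* **Interpolation.** By homogeneity, assume $\mathbb EF_i(z)=1$. Take independent standard Gaussians $z_i\in\mathbb R$ and $\eta\in\mathbb R^n$, and set
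$$\mathcal Z(\tau,p,h)=\int e^{\sqrt{nh}\,\eta\cdot v-nh/2}\prod_iP_{1-\tau-p}F_i\big(\sqrt\tau\,G_i\cdot v+\sqrt p\,z_i\big)\,dv.$$
Let $A(\tau,p,h)=n^{-1}\log\mathbb E\mathcal Z(\tau,p,h)^\gamma$. We must bound $A(1,0,0)$, and we know that $A(0,p,h)=A_\gamma(p)+A(0,0,h)$.

Let $\langle\cdot\rangle$ be the Gibbs average over replicas $v^j$, and put $[\,\cdot\,]=\mathbb E\mathcal Z^\gamma\langle\cdot\rangle/\mathbb E\mathcal Z^\gamma$. Let $\lambda_i(v)$ be the logarithmic derivative of the $i$-th factor. Write $r_{jl}=v^j\cdot v^l$ and $Q=\lambda(v^1)\cdot\lambda(v^2)/n$. Then $|Q|\le K-1$ for some constant $K$, and $[Q],[r_{12}]\ge0$.

If the Gaussians are realized as Brownian motions, $\mathcal Z$ is a martingale in each parameter. Itô's formula gives
$$(\partial_\tau,\partial_p,\partial_h)A=\tfrac12\gamma(\gamma-1)\big([Qr_{12}],\,[Q],\,[r_{12}]\big).\tag5$$

**Sign of the covariance.** Suppose that $h$ lies in a fixed compact subset of $(0,\infty)$ and that $\partial_h^2A\le C$. We claim that
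$$(\gamma-1)\big([Qr_{12}]-[Q][r_{12}]\big)\le O(n^{-1/2}).\tag6$$

Put $H=\eta\cdot v/\sqrt n$. The second derivative of $A+\gamma h/2$ in $\sqrt h$ is bounded above, and it equals
$$n\gamma\big[(H-\langle H\rangle)^2\big]+n\gamma^2\big[(\langle H\rangle-[H])^2\big].$$
So $H$ has variance $O(1/n)$, and $[H(v^j)\Theta]=O(n^{-1/2})$ for $\Theta=Q-[Q]$.

View $\Theta$ as a function of $k$ replicas. Integration by parts in $\eta$ gives
$$[H(v^j)\Theta]=\sqrt h\,\Big[\Theta\Big(\sum_{l\le k}r_{jl}+(\gamma-k)r_{j,k+1}\Big)\Big].$$
Let $c_2,c_1,c_0$ denote $[\Theta r_{12}],[\Theta r_{13}],[\Theta r_{34}]$. The choices $(j,k)=(1,2)$ and $(3,3)$ give $c_2=(2-\gamma)c_1$ and $2c_1=(3-\gamma)c_0$, up to $O(n^{-1/2})$. Consequently
$$0\le\frac1n\Big[\big\|\langle\lambda v^{\mathsf T}\rangle-\langle\lambda\rangle\langle v\rangle^{\mathsf T}\big\|_F^2\Big]=c_2-2c_1+c_0=\frac{1-\gamma}{3-\gamma}\,c_2+O(n^{-1/2}),$$
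which proves (6).

**The spherical term.** Let $v_1$ be the component of $v$ along $\zeta$, and let $0<c\le1$. We have $\zeta\cdot v\le c|\zeta|^2/(2n)+nv_1^2/(2c)$, and $v_1$ has density at most $\sqrt n(1-v_1^2)^{(n-3)/2}$. Maximizing over $v_1$ gives
$$\log\int e^{\zeta\cdot v}dv\le\frac{c|\zeta|^2}{2n}+n\psi(1/c-1)+C\log(n/c).\tag7$$

**Proof of (a).** With $\zeta=\sqrt{nh}\,\eta$, the left side of (7) is $\sqrt{nh}$-Lipschitz in $\eta$. Gaussian concentration therefore yields, uniformly in $h$,
$$A(0,0,h)/\gamma\le-ph/2+\psi(1/c-1)+o(1).$$
For small $\delta>0$, maximize
$$\Xi=\gamma^{-1}A(\tau,(1-\tau)p,h)+\tfrac12(1-\gamma)ph-\delta(h+1/h)-K\delta\tau$$
over $0\le\tau\le1-\delta$ and $h>0$. By (5) and the last bound, the maximum is attained with $h$ in a compact set independent of $n$. There $\partial_h^2\Xi\le0$, so (6) applies.

The equation $\partial_h\Xi=0$ gives $(1-\gamma)([r_{12}]-p)\ge-2\delta$. Hence
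$$\partial_\tau\Xi\le-\tfrac12(1-\gamma)[Q]\big([r_{12}]-p\big)-K\delta+o(1)<0.$$
So the maximum is at $\tau=0$. Compare it with the value at $(\tau,h)=(1-\delta,\sqrt\delta)$, which is $A(1,0,0)/\gamma+O(\sqrt\delta)$. Let $n\to\infty$ and then $\delta\to0$.

**Proof of (b).** Take $c=1/(1+\gamma h)$ in (7) and integrate over $\eta$. This gives
$$A(0,0,h)\le(\gamma-1)\psi(\gamma h)+Cn^{-1}\log(n(1+h)).$$
Define
$$S=\frac{1-\tau}\gamma\Big[\psi\Big(-\frac p{1-\tau}\Big)+\psi\Big(\frac{\gamma h}{1-\tau}\Big)\Big],\qquad k=\frac p{1-\tau-p},\qquad r=\frac{\gamma h}{1-\tau+\gamma h}.$$
Then $S\ge\psi(\gamma h)/\gamma$ by convexity, and $S\to\infty$ as $p\uparrow1-\tau$. Also
$$\partial_pS=\frac k{2\gamma},\qquad\partial_hS=\frac r2,\qquad\partial_\tau S=\frac{\psi(k)+\psi(-r)}\gamma\ge\frac{kr}{2\gamma},$$
where the inequality is $\log x\le x-1$ at $x=(1+k)(1-r)$.

Maximize
$$\Xi=\frac A{\gamma(\gamma-1)}-S-\delta(h+1/h)-K\delta\tau$$
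over $0\le\tau\le1-\delta$, $0\le p<1-\tau$ and $h>0$. As before, the maximum is attained and (6) applies there. The first-order conditions give $[Q]\le k/\gamma$ and $[r_{12}]\le r+2\delta$. Thus
$$\partial_\tau\Xi\le\tfrac12[Q][r_{12}]-\frac{kr}{2\gamma}-K\delta+o(1)<0.$$
So the maximum is at $\tau=0$. Compare with the point $(1-\delta,0,\sqrt\delta)$ and conclude as in (a). ∎

## C FREE ENERGY AT FIXED OVERLAP AND BIAS

Let $Z(O)$ be the part of $Z$ that comes from $(R,b)\in O$.

**Proposition 3.** *If $c>\mathcal F(R,b)$, then some neighborhood $O$ of $(R,b)$ satisfies $Z(O)\le e^{Nc}$ w.h.p.*

*Proof.* Under $dw$, the overlap has density at most $\sqrt N\theta^{N-3}$. This settles the case $|R|=1$.

Otherwise, write $w=Rw^0+\theta\sqrt Nv$. The $i$-th weight is $f(m_i+G_i\cdot v)$, where the $G_i$ are standard Gaussian and independent of the $(g_i,y_i)$. Choose $t$ with $\mathcal F(R,b,t)<c$, and let $p=t/(1+t)$.

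Replace $m_i$ by its supremum over $O$. Replace $f$ by a nondecreasing majorant $\hat f\le1$ with bounded Lipschitz logarithm. For the resulting functions $F_i$,
$$A_\gamma(p)/\gamma=n^{-1}\sum_i\mathbb E\log F_i^{[p]}+O(\gamma).$$
The average converges by the law of large numbers. Its limit decreases to $\alpha\mathbb EL(u)$ as $O$ shrinks and $\hat f\downarrow f$ almost everywhere. Apply Lemma 2(a) with small $\gamma$, and then Markov's inequality. ∎

For $(w,b')\in\mathbb R^{N+1}$, let $X=X(w,b')\in\mathbb R^P$ be the vector of margins $g_i(w\cdot S_i/\sqrt N+b')$, and write $f(X)=\prod_if(X_i)$. Let vol be Lebesgue measure divided by the volume of the $N$-ball of radius $\sqrt N$.

Suppose that $|w|/\sqrt N\in[1/2,r]$ on a set $D$, with $r\le2$. Suppose also that its points, rescaled to $|w|^2=N$, have overlap and bias in a bounded set $O$. Since $f(X)$ is scale invariant, polar coordinates give
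$$\int_Df(X)\,d{\rm vol}\le Cr^NZ(O).\tag8$$
Let $B_\varepsilon$ be the open set on which $w\cdot w^0/N$, $|w|/\sqrt N$ and $b'$ are within $\varepsilon$ of $R$, $1$ and $b$.

**Proposition 4.** *Let $(R,b,t)$ be stable and put $\mathcal F=\mathcal F(R,b,t)$. For each $\varepsilon>0$, w.h.p.*
$$\int_{B_\varepsilon}f(X)\,d{\rm vol}\ge e^{N(\mathcal F-\varepsilon)}.$$
*By (8), it follows that $Z(O)\ge e^{N(\mathcal F-\varepsilon)}$ w.h.p. for every neighborhood $O$ of $(R,b)$.*

*Proof.* Let $\sigma=\theta/\sqrt{1+t}$ and $M_i=\sqrt{1+t}\,m_i$. For $x\perp w^0$,
$$X(Rw^0+\sigma x,b)=\sigma(M+\mathbf Gx),$$
where $\mathbf G$ is a $P\times(N-1)$ matrix of independent $\mathcal N(0,1/N)$ entries, independent of the $(g_i,y_i)$. Fix $\delta>0$.

**Step 1: a center.** Start from a fixed $x^0$ with $|x^0|^2=Nt$, read $\ell(u^{-1})$ as $0$, and iterate
$$u^j=M+\mathbf Gx^j-\ell(u^{j-1}),\qquad x^{j+1}=\mathbf G^{\mathsf T}\ell(u^j)-\frac1N\sum_i\ell'(u_i^j)\,x^j.$$
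We use state evolution for Lipschitz AMP [15, 16]. It states that the empirical law of $(M,u^0-M,\dots,u^k-M)$ converges in probability, in Wasserstein-2 distance, to that of $(M,\zeta_0,\dots,\zeta_k)$. Here $\zeta$ is centered Gaussian and independent of $M$, and
$$\mathbb E\zeta_j\zeta_l=\lim x^j\cdot x^l/N,\qquad\mathbb E\zeta_{j+1}\zeta_{l+1}=\alpha\,\mathbb E\,\ell(M+\zeta_j)\ell(M+\zeta_l).$$

By (4), all the variances equal $t$. The covariance recursion fixes $t$ and has Lipschitz constant at most $\alpha\mathbb E\ell'^2<1$. Hence $\mathbb E(\zeta_k-\zeta_{k-1})^2\to0$.

Choose $k$ large, and round $u^k$ to a vector $\bar u$ with entries in a sufficiently wide and fine finite grid. Then w.h.p.
$$|M+\mathbf Gx^k-\bar u-\ell(\bar u)|\le\delta\sqrt N,\qquad\frac1N\sum_i\big(L+\tfrac12\ell^2\big)(\bar u_i)\ge\alpha\mathbb EL(u)+\frac t2-\delta,\tag9$$
and $\sup_rN^{-1}\sum_i\chi(\bar u_i,r)$ is at most a constant less than 1.

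Let $V=\operatorname{span}(x^0,\dots,x^k)$ and $U=\operatorname{span}(\ell(u^0),\dots,\ell(u^{k-1}))$. Note that $\mathbf G^{\mathsf T}U\subset V$. Given $M$ and the iterates up to $u^k$, the restriction of $\mathbf G$ to $V^\perp$ therefore has the form $\Pi_{U^\perp}\tilde G/\sqrt N$. Here $\Pi$ denotes orthogonal projection and $\tilde G$ is a fresh standard Gaussian matrix.

**Step 2: the band around the center.** Let $n=\dim V^\perp$, and put
$$\tilde Z=\int\prod_if_{\bar u_i}\big((\tilde Gv)_i\big)\,dv,$$
where $v$ ranges over unit vectors of $V^\perp$. Lemma 1(c) gives
$$\frac1n\sum_i\mathbb Ef_{\bar u_i}^{[p]}\log f_{\bar u_i}^{[p]}\le\frac12\int_0^p\frac r{1-r}\,dr=\psi(-p).$$
As $\gamma\downarrow1$, the quantity $(\gamma-1)^{-1}\log\mathbb E(f_u^{[p]})^\gamma$ tends to $\mathbb Ef_u^{[p]}\log f_u^{[p]}$. The convergence is uniform in $p$, because $\mathbb E(f_u^{[p]})^3\le\mathbb Ef_u(z)^3<\infty$.

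Fix $\gamma$ close to 1. Then majorize each of the finitely many $f_{\bar u_i}$ by a function with Lipschitz logarithm that is close enough in $L^2(\varphi)$. Lemma 2(b) yields, for large $N$,
$$\mathbb E\tilde Z^\gamma\le e^{(\gamma-1)\delta^2N}.$$

Let $\tilde Z'$ be the part of $\tilde Z$ on which $\xi=\tilde Gv$ satisfies $|\Pi_U\xi|\le N^{1/4}$ and $|\ell(\bar u)\cdot\xi|\le N^{3/4}$. The densities $f_{\bar u_i}\varphi$ are centered with bounded variance, so Chebyshev's inequality gives $\mathbb E\tilde Z'\to1$. By Hölder's inequality,
$$\mathbb P(\tilde Z'\ge1/2)\ge c\,e^{-\delta^2N}.$$

**Step 3: approximate margins.** By Gaussian concentration, w.h.p. $\tilde G$ is within Frobenius distance $2\delta\sqrt N$ of a matrix $G'$ with $\tilde Z'(G')\ge1/2$. Define
$$f^\delta(X)=\sup_{|e|\le\delta\sqrt N}f(X+e).$$
Take $v$ counted in $\tilde Z'(G')$, and let $w=Rw^0+\sigma(x^k+\sqrt Nv)$. Then $|w|^2/N\to1$, and $X(w,b)/\sigma$ is within $4\delta\sqrt N$ of $\bar u+\ell(\bar u)+G'v$. By (9) and the definition of $f_u$,
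$$\int f^{4\delta}(X(w,b))\,dv\ge\exp N\big(\alpha\mathbb EL(u)+t/2-2\delta\big).$$

Now thicken this sphere. Let its radius range over $[(1-\delta)\sigma\sqrt N,\sigma\sqrt N]$. Let the boundedly many remaining coordinates of $w$ vary by 1, and let the bias vary by $\delta$. The data matrix has operator norm $O(\sqrt N)$ w.h.p., so $X$ moves by $O(\delta\sqrt N)$. The thickened set has volume $\sigma^Ne^{o(N)}$, and $\log\sigma+t/2=\log\theta+\psi(t)$. After renaming $\delta$, we obtain for every $\delta>0$, w.h.p.,
$$\int_{B_\delta}f^\delta(X)\,d{\rm vol}\ge e^{N(\mathcal F-\delta)}.\tag{10}$$

**Step 4: one common correction.** For small $\varepsilon$ and all real $x,e$,
$$L\big((x+\sqrt\varepsilon)/\varepsilon\big)\ge\log f(x+e)-C\varepsilon-Ce^2/\varepsilon^2.$$
If $x+e\le0$, this holds because $L\ge-\beta$. Otherwise the left side is at least $\log\Phi((\sqrt\varepsilon-|e|)/\varepsilon)$. That is at least $-C\varepsilon$ when $|e|\le\sqrt\varepsilon/2$, and at least $-Ce^2/\varepsilon^2$ when $|e|>\sqrt\varepsilon/2$.

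Take $\delta=\varepsilon^2$ and $\xi_i=\sqrt\varepsilon+\varepsilon z_i$. Summing over coordinates gives $\mathbb E_\xi f(X+\xi)\ge e^{-C\varepsilon N}f^\delta(X)$. The event $|\xi|>2\sqrt{\varepsilon P}$ has probability at most $e^{-cN/\varepsilon}$, so it is negligible against (10) for small $\varepsilon$. Hence there is a single vector $\xi$ with
$$|\xi|\le2\sqrt{\varepsilon P},\qquad\int_{B_\delta}f(X+\xi)\,d{\rm vol}\ge e^{N(\mathcal F-C\varepsilon)}.\tag{11}$$

**Step 5: a translation removes the correction.** Gordon's inequality [17] states that, for a closed set $\mathcal T$ of unit vectors in $\mathbb R^P$, w.h.p.
$$\min_{\lambda\in\mathcal T}|\mathbf G^{\mathsf T}\lambda|\ge1-N^{-1/2}\,\mathbb E\max_{\lambda\in\mathcal T}\lambda\cdot\mathbf z-o(1),$$
where $\mathbf z$ is a standard Gaussian vector.

Choose $K\ge1$ with $\alpha\mathbb E(z-KY)_+^2<1/16$. Let $c=1/(4K)$ and $\mathbf Y=(Y_i)$, and take
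$$\mathcal T=\{\lambda\ge0:\ |\lambda|=1,\ \lambda\cdot\mathbf Y\le c\sqrt N\}.$$
On $\mathcal T$ we have $\lambda\cdot\mathbf z\le|(\mathbf z-K\mathbf Y)_+|+\sqrt N/4$. It follows that w.h.p.
$$|\mathbf G^{\mathsf T}\lambda|+\lambda\cdot\mathbf Y/\sqrt N\ge c|\lambda|\qquad\text{for all }\lambda\ge0.$$
The left side is the support function of the closed convex set
$$\{\mathbf Gd+r\mathbf Y/\sqrt N-\zeta:\ |d|\le1,\ 0\le r\le1,\ \zeta\ge0\},$$
and that support function is infinite for all other $\lambda$. So this set contains the centered ball of radius $c$.

Since $\mathbf Y=X(w^0,b_0)$, there is $(d,d_0)\in\mathbb R^{N+1}$ with $X(d,d_0)\ge\xi$ coordinatewise and $|d|+\sqrt N|d_0|\le C|\xi|$. Translate $B_\delta$ by $(d,d_0)$. As $f$ is nondecreasing, (11) becomes
$$\int_{B_{C\sqrt\varepsilon}}f(X)\,d{\rm vol}\ge e^{N(\mathcal F-C\varepsilon)}.\qquad∎$$

**Corollary 5.** *If $(R,b,t)$ is stable, then $\mathcal F(R,b)=\mathcal F(R,b,t)$. If also $(R,b)\in\mathcal M$, then (1) holds.*

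*Proof.* The first claim follows by comparing Propositions 3 and 4. By (3) and (4), $\partial_t(t-\alpha\mathbb E\ell^2)>0$. The solution $t$ therefore extends smoothly to nearby $(R,b)$, and it remains stable by continuity. So $\mathcal F(R,b)=\mathcal F(R,b,t(R,b))$ is locally smooth, and its gradient vanishes at a maximizer. ∎

## D STABILITY AT THE SADDLE POINT

We prove Theorem 1. It suffices to show that each finite point of $\mathcal M$ admits a stable $t$, and to prove uniqueness at $T=0$.

Indeed, Proposition 3 and compactness give the upper bound, with a strict gap outside any neighborhood of $\mathcal M$. Proposition 4 gives the lower bound when $\mathcal M$ has a finite point. A maximizer with $b=-\infty$ requires $T>0$ and $R=0$, and has value $-\alpha\beta\rho$. For $b\in[-K-1,-K]$ and uniform $w$, Chebyshev's inequality bounds the mean number of errors by $(\rho+2/K^2)P$ w.h.p. Jensen's inequality and $K\to\infty$ then give the lower bound. The case $b=+\infty$ is symmetric.

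### D.1 Zero temperature

We have $L(u)\le-u_-^2/2$, and the difference is $O(\log(2+u_-))$. If $\alpha\mathbb E(m+z)_-^2\ge1$, it follows that $\mathcal F(R,b,t)\le-\frac12\log(1+t)+O(1)\to-\infty$.

The complementary set is open, and it contains the points with $s=0$ and $a$ large. On it, $\mathcal F(R,b,t)\to+\infty$ locally uniformly as $t\to\infty$. So $\mathcal M$ lies in this set, and the minimizing $t$ are locally bounded.

At a maximizer, some minimizing $t$ satisfies $(a\partial_a+s\partial_s)\mathcal F\le0$. Otherwise dilating $(a,s)$ would increase the minimum. Integration by parts and $t=\alpha\mathbb E\ell^2$ give
$$(a\partial_a+s\partial_s)\mathcal F=-R^2+\alpha\mathbb E[(u-\sqrt tz)\ell]=-R^2-t+(1+t)\,\alpha\mathbb E[-\ell'].$$
Thus $\alpha\mathbb E[-\ell']\le(t+R^2)/(1+t)<1$, and Lemma 1(b) gives stability. The same identity shows that every solution of (1) is stable.

**Uniqueness.** Let $(R_1,b_1,t)$ solve (1), with value $\mathcal F_1$, and let $(R_2,b_2)\in\mathcal M$. Intersect the convex cone $\{X>0\}$ with the two sets $B_\varepsilon$, obtaining $K_1$ and $K_2$. By Proposition 4 and the Brunn–Minkowski inequality, w.h.p.
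$${\rm vol}\big((1-\lambda)K_1+\lambda K_2\big)\ge e^{N((1-\lambda)\mathcal F_1+\lambda\mathcal F^*-\varepsilon)}.$$
This set lies in the cone. Its points satisfy
$$|w|^2/N\le1-\lambda(1-\lambda)(R_1-R_2)^2+O(\varepsilon),$$
and their rescaled overlap and bias are within $O(\lambda+\varepsilon)$ of $(R_1,b_1)$. There, stationarity gives $\mathcal F(\cdot,\cdot,t)\le\mathcal F_1+O((\lambda+\varepsilon)^2)$.

Bound the volume from above by (8) and Proposition 3. Let $\varepsilon\to0$, divide by $\lambda$, and let $\lambda\to0$. The result is
$$\mathcal F^*-\mathcal F_1+\tfrac12(R_1-R_2)^2\le0.$$
So $\mathcal F_1=\mathcal F^*$ and $R_1=R_2$. Finally, $b\mapsto\mathcal F(R_1,b,t)$ is strictly concave with critical point $b_1$, which forces $b_2=b_1$.

### D.2 Positive temperature

Now $L$ is bounded, so the minimizing $t$ form a compact set. In case (iii) each of them is stable, by Lemma 1(a).

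For cases (ii) and (iv), put $\ell_*=\sup\ell$ and $\omega_*=\sup\omega$, and fix a finite maximizer. The gradients $\nabla_{a,s}\mathcal F$ at the minimizing $t$ have $0$ in their convex hull, since otherwise some direction would increase the minimum. Let $\nu$ be a probability measure on these $t$ under which the gradient averages to zero. Define $W$ by
$$\varphi(m)W(m)=\int\sqrt{1+t}\;\mathbb E_z\ell(u)\,\nu(dt).$$
Completing the square gives
$$W(m)=\int\mathbb E_z\Big[\kappa+\Phi\Big(\frac{m+\sqrt tz}{\sqrt{1+t}}\Big)\Big]^{-1}\nu(dt).$$
Hence $(\log W)'\ge-\ell_*$ and $\sup W/\inf W\le e^\beta$. The averaged stationarity equations are
$$\mathbb E[g\,\varphi(m)W(m)]=0,\qquad\alpha\,\mathbb E[Y\varphi(m)W(m)]=R\theta.\tag{12}$$
In particular $R>0$.

Let $J=\alpha\mathbb E[\varphi(m)W(m)]$. Some minimizing $t$ has $\alpha\mathbb E\ell\le J$. By Lemma 1(a), it is enough to prove $J\omega_*<1$.

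Put $x=(Rb-b_0)/\theta$, and note that $\varphi(y)\varphi(m)=\varphi(b)\varphi((y+Rb)/\theta)$. The first equation in (12) says that each class contributes $J/2$ to $J$. Therefore
$$\Big|\log\frac{\Phi(x)}{\Phi(-x)}-\log\Omega\Big|\le\beta.\tag{13}$$

Weight class $g$ by $\varphi(m)W(m)$. Then $v=Y/\theta>0$ has density proportional to $\varphi(v+gx)W(Rv+gs)$. The ratio of this density to $\varphi(v+gx+\ell_*)$ is nondecreasing. So the mean of $v$ is at least $\mu(gx+\ell_*)$, where
$$\mu(x)=\mathbb E[z-x\mid z>x]\ge\max(0,-x).$$
The function $\mu$ is decreasing and strictly convex [18]. Since $-\mu'(x)=\operatorname{Var}(z\mid z>x)$, this also proves the inequality $v_->v_+$ of Section 3.2.

The second equation in (12) now gives
$$1\ge R\ge\frac J2\big(\mu(\ell_*+x)+\mu(\ell_*-x)\big)\ge J\max\Big\{\mu(\ell_*),\frac{|x|-\ell_*}2\Big\}.$$

**Case (iv).** Set
$$C_T=\beta-\log\Phi(-\ell_*-2\omega_*).\tag{14}$$
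If $|\log\Omega|>C_T$, then (13) gives $|x|>\ell_*+2\omega_*$. Hence $J\omega_*<1$.

**Case (ii).** For $T\ge1$ we have $\kappa>0.58$. So $\ell_*<0.7$, and $\mu(\ell_*)\ge\mu(0.7)>0.58$. We bound $\omega$ using $u^2\varphi(u)<0.294$ and $\varphi<0.4$.

- If $u+\ell\le0$, then $\omega\le u^2\varphi/\kappa<0.51$.
- If $u\le0\le u+\ell$, then $\omega\le\ell_*^3<0.35$.
- If $u\ge0$, then $\ell\le\varphi/1.08$. So $\sqrt\omega\le(0.294/1.08)^{1/2}+(0.4/1.08)^{3/2}<0.748$.

Thus $\omega_*<0.56$, and $J\omega_*<0.56/0.58<1$. This completes the proof of Theorem 1. ∎

## E THE OPTIMAL TRAIN IMBALANCE: SCARCE DATA

For small $\alpha$, Theorem 1 applies to every $\rho$.

**Uniform bounds.** We have $\mathcal F^*\ge\mathcal F(0,0)\ge-C\alpha$. At a maximizer, the choice $t=0$ gives $\mathcal F^*\le\log\theta+\alpha\mathbb EL(m)$. So $R\to0$ and $\mathbb E|L(m)|\le C$, uniformly in $\rho$.

At a finite maximizer this gives $\mathbb E\ell^2\le C(1+t)$. For $T>0$ the reason is that $\ell$ is bounded. For $T=0$, use $\ell\le1+u_-$ and $m_-^2\le2|L(m)|$. By (1), we get $t=O(\alpha)$, $\mathbb E\ell^2\le C$ and $R/\alpha=(1+o(1))\mathbb E[Y\ell]$.

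Let $\Delta=\mathbb E[Y\mid g=1]+\mathbb E[Y\mid g=-1]$. Taylor's formula gives, uniformly in $b$,
$$2a_{\rm bal}-1=R\Delta\varphi(b)+O(R^2).\tag{15}$$

**Leading order.** Let $\alpha\to0$ along a sequence on which $\rho$ and $b$ converge. If $\rho$ tends to 0 or 1, then $\mathbb E[g\ell]=0$ and Cauchy–Schwarz give $\mathbb E\ell\to0$. Since $\mathbb E\ell^2$ is bounded, also $R/\alpha\to0$.

Otherwise, note that $\mathcal F(0,b')/\alpha\to\rho L(b')+(1-\rho)L(-b')$ for each fixed $b'$. By the upper bound on $\mathcal F^*$ and Fatou's lemma, the limit of $b$ maximizes this function on $[-\infty,\infty]$. The function is strictly concave in $\Phi(b')$. Its maximizer is finite exactly when $\min(\rho,1-\rho)>1/(1+e^\beta)$, and then $\kappa+\Phi(b)=\rho(1+2\kappa)$. In both the finite and the infinite case,
$$R/\alpha\to\Delta\,j_0(b),\qquad j_0=\frac{\varphi}{1+2\kappa}.\tag{16}$$
This proves the last claim of part (b). By (15) and (16), for small $\alpha$ the fraction $1/2$ beats every $\rho$ outside a given neighborhood of $1/2$, for both metrics.

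**Next order.** Near $(\alpha,\rho)=(0,1/2)$, all maximizers have $(t,a,s)$ near zero. The Jacobian of (1) at that point is triangular and invertible, because $\ell'(0)=-\ell_0^2\ne0$. The maximizer is therefore unique and smooth in $(\alpha,\rho)$, up to $\alpha=0$. Also $R/\alpha$ and $(2a_{\rm bal}-1)/\alpha$ are smooth.

Define $d$ by $\mathbb E[m\mid g=\pm1]=\pm d+a\Delta/2$. At $\alpha=0$ we have $d=b$, so we may use $d$ as the parameter in place of $\rho$. Put
$$k_\pm=\sqrt{1+t}\;\mathbb E\,\ell\big(\sqrt{1+t}(\pm d+a\Delta/2)+\sqrt tz\big),\qquad j=\frac{k_+k_-}{k_++k_-}.$$
Expand (1) around the class means of $m$. Up to smooth $O(\alpha^2)$ terms,
$$\rho k_+=(1-\rho)k_-=j,\qquad\frac a\alpha=j\Delta+a\big(\rho v_+\ell'(d)+(1-\rho)v_-\ell'(-d)\big).$$
To first order, $a=\alpha\Delta j_0(d)$ and $t=\alpha j_0(d)(\ell(d)+\ell(-d))$. Both are even in $d$, so $j$ is even up to $O(\alpha^2)$. Hence
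$$\log\frac R\alpha=\log(\Delta j)+\alpha j_0(d)\big[v_+(\log\ell)'(d)+v_-(\log\ell)'(-d)\big]+O(\alpha^2).$$
Expanding $\epsilon_\pm$ in the same way gives
$$\log\frac{2a_{\rm bal}-1}\alpha=\log\frac R\alpha+\log(\Delta\varphi(d))+\frac{\alpha j_0(d)}2(v_--v_+)\,d+O(\alpha^2).$$

At $\alpha=0$, these two functions equal $-d^2/2$ and $-d^2$ up to constants. Each therefore has a unique nearby maximizer for small $\alpha$. Using $j_0(0)=\ell_0/2$ and $(\log\ell)''(0)=\ell_0^2-1$, the maximizers are, up to $O(\alpha^2)$,
$$d_R=\frac{\alpha\ell_0}2(1-\ell_0^2)(v_--v_+),\qquad d_{\rm bal}=\frac{\alpha\ell_0}8(3-2\ell_0^2)(v_--v_+).$$
For $d=O(\alpha)$ we have $\rho=\frac12+\frac12\ell_0d+O(\alpha^2)$. This proves part (a).

**Collapse.** Let $T>0$, and suppose that finite maximizers exist along a sequence $\alpha\to0$. By (12) and the factorization of $\varphi(y)\varphi(m)$,
$$0<R\theta\le C\alpha(1+|b|)\varphi(b).$$
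So $Rb\to0$ and $x\to-b_0$. Then (13) gives $\limsup|\log(\rho/(1-\rho))|\le\beta$. This is impossible when $\min(\rho,1-\rho)\le\rho_1$, which completes part (b). ∎

## F THE OPTIMAL TRAIN IMBALANCE: ABUNDANT DATA

Let $\alpha\to\infty$ with training fractions $\rho_\alpha\to\rho\in[0,1]$. Put
$$\lambda_+=\frac{\rho\,\varphi(b_0)}{\rho_0},\qquad\lambda_-=\frac{(1-\rho)\varphi(b_0)}{1-\rho_0},\qquad\Psi(s)=\int_s^\infty\Phi(-m)\,dm,$$
so that $\lambda_+/\lambda_-=\Omega$. Suppose that $R>0$, that $\alpha\theta\to x\in(0,\infty)$ and that $s$ converges. For continuous $H$ with Gaussian decay at $+\infty$, dominated convergence gives
$$\alpha\,\mathbb E[H(m)\mathbf 1_{g=\pm1}]\to x\lambda_\pm\int_{\pm s}^\infty H.\tag{17}$$

We also need a crude bound on the errors. The class with $gs\le0$ has $m\le1$ when $Y\le\theta(1+|s|)$, and it has $m\le0$ throughout if $R\le0$. So, with $c=c(b_0)>0$,
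$$\epsilon_++\epsilon_-\ge c\min\{1,\theta(1+|s|)\},\qquad\text{and}\qquad\epsilon_++\epsilon_-\ge c\ \text{ if }R\le0.\tag{18}$$

### F.1 A bound for all temperatures and fractions

At $T=0$ we have $-L(u)\le C(\Phi(-u)+u_-^2)$. Hence $-\mathbb E_zL(u)\le(1+t)\Gamma(m)$, where $\Gamma(m)=C(\Phi(-m)+\mathbb E(m+z)_-^2)$. Call $x>0$ *admissible* if, for some $s$,
$$x\Big(\lambda_+\int_s^\infty\Gamma+\lambda_-\int_{-s}^\infty\Gamma\Big)<\frac14.$$
For such $x$ and large $\alpha$, (17) gives
$$\mathcal F^*\ge\log\frac x\alpha+\min_t\Big[\psi(t)-\frac{1+t}4\Big]=\log\frac x{\sqrt2\,\alpha}.\tag{19}$$

Both $\mathcal F^*$ and $Z$ increase with $T$, and the set $\{\theta\le\theta_1\}$ has uniform measure $\theta_1^Ne^{o(N)}$. Theorem 1(i) therefore implies, at every temperature, that
$$\alpha\theta\ge x/2\quad\text{w.h.p., for each admissible }x\text{ and all large }\alpha.\tag{20}$$
The value $x=c/(\lambda_++\lambda_-)$ is admissible for a universal $c>0$. If $\rho=1$, every $x$ is admissible, by taking $s$ large.

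### F.2 The limiting equations

Let $\rho\in(0,1)$, and let $\Omega$ be large enough for Theorem 1 to apply. At a maximizer, the choice $t=0$ gives
$$\mathcal F^*\le\log\theta-c\,\alpha(\epsilon_++\epsilon_-).$$
Combine this with (18) and (19). It follows that $b$ is finite, $R>0$, $s$ is bounded, and $\alpha\theta$ stays in a compact subset of $(0,\infty)$.

The parameter $t$ is bounded too. For $T>0$, we have $t=\alpha\mathbb E\ell^2\le C\alpha\mathbb E\varphi(m)$. For $T=0$ and $t\ge1$, the last equation of (1) and $\ell\ge u_-$ give
$$1\ge\alpha\sqrt{1+t}\;\mathbb E[aYu_-]\ge c(1+t).$$

Pass to a subsequence on which $(\alpha\theta,s,t)$ converges to $(x,s,t)$. Put $x_-=\lambda_-x$, $h(m)=-\mathbb E_zL(u)$ and $h_2(m)=\mathbb E_z\ell(u)^2$. Note that $-h'=\sqrt{1+t}\,\mathbb E_z\ell$. Multiply the last equation of (1) by $a$, pass to the limit as in (17), and integrate by parts. We obtain
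$$\Omega h(s)=h(-s),\qquad\frac1{x_-}=\Omega\int_s^\infty h+\int_{-s}^\infty h,\qquad\frac t{x_-}=\Omega\int_s^\infty h_2+\int_{-s}^\infty h_2.\tag{21}$$
The errors satisfy
$$\alpha\theta\to\frac{(1-\rho_0)\,x_-}{(1-\rho)\,\varphi(b_0)},\qquad\alpha(\epsilon_++\epsilon_-)\to x_-\Big[\frac{\Omega\Psi(s)}\rho+\frac{\Psi(-s)}{1-\rho}\Big].\tag{22}$$

### F.3 Strong resampling

We expand an arbitrary solution of (21) as $\Omega\to\infty$. The constants $\gamma_j$ below depend only on $T$.

By (2), $h_2\le2h$, so $t\le2$. The first equation of (21) then forces $s\to+\infty$. Next,
$$\big|L(u)+(1-e^{-\beta})\Phi(-u)\big|+\ell(u)^2\le C(1+u^2)e^{-u_+^2}.$$
For $t\le2$ and $m\to\infty$, the $z$-average of the right side is $O(e^{-0.55m^2})$, because $(1+t)/(1+2t)\ge3/5$. Also $\mathbb E_z\Phi(-u)=\Phi(-m)$. Therefore
$$h(s)\sim(1-e^{-\beta})\Phi(-s),\qquad\Omega\int_s^\infty h=h(-s)\big(s^{-1}+O(s^{-3})\big),$$
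and $\Omega\int_s^\infty h_2=O(e^{-cs^2})$.

**Case $T>0$.** Let $\gamma_1=\int(-L-\beta\mathbf 1_{u<0})\,du$ and $\gamma_2=\int\ell^2$. Up to $O(e^{-cs^2})$,
$$h(-s)=\beta,\qquad\int_{-s}^\infty h=\beta s+\frac{\gamma_1}{\sqrt{1+t}},\qquad\int_{-s}^\infty h_2=\frac{\gamma_2}{\sqrt{1+t}}.$$
So $t=\gamma_2/(\beta s)+O(s^{-2})$, and
$$1/x_-=\beta s+\gamma_1+\gamma_3/s+O(s^{-2}).$$

**Case $T=0$.** As $u\to-\infty$, we have $-L=u^2/2+\log(\sqrt{2\pi}|u|)+O(u^{-2})$ and $\ell^2=u^2+2+O(u^{-2})$. Thus $h(-s)=(1+t)s^2/2+O(\log s)$. For some smooth function $\tilde\gamma$, the last two equations of (21) become
$$\frac1{x_-}=\frac{(1+t)s^3}6+s\log s+\tilde\gamma(t)s+O(1),\qquad\frac t{x_-}=\frac{(1+t)s^3}3+(t+2)s+O(1).$$
Dividing gives first $t=2+O(s^{-2}\log s)$, and then $t=2+(\gamma_4\log s+\gamma_5+o(1))s^{-2}$. Hence
$$1/x_-=s^3/2+(\gamma_6\log s+\gamma_7)s+o(s).$$

**Summary.** Let $p=1$ for $T>0$ and $p=3$ for $T=0$. There is a fixed function $F$, with $sF'(s)/F(s)\to p$, such that
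$$1/x_-=F(s)\big(1+o(s^{-2})\big),\qquad\log\Omega=s^2/2+p\log s+\gamma_8+o(1).\tag{23}$$

Put $\nu=\rho/(1-\rho)$ and, for $T>0$, $K=\beta/(1-e^{-\beta})$. The second limit in (22) equals
$$\frac{1+o(1)}{\log\Omega}\Big[\frac3{2\rho}+\frac1{1-\rho}\Big]\qquad(T=0),\tag{24}$$
$$T\Big[(1+\nu)\Big(1-\frac{\gamma_1T}s+O(s^{-2})\Big)+\Big(1+\frac1\nu\Big)\frac{K+o(1)}{s^2}\Big]\qquad(T>0).\tag{25}$$
As $\rho_0\to0$, we have $\log\Omega=\Lambda+\log\nu+o(1)$ and $\varphi(b_0)\sim\rho_0\sqrt{2\Lambda}$. Substituting $\rho=\hat\rho$ and $\rho=1/2$ gives the last two columns of the table.

### F.4 Optimization

Suppose that the first claim of Theorem 3 fails. Then there is a sequence $\rho_0\to0$ and, for each of its terms, a sequence $\alpha\to\infty$ with fractions $\rho_\alpha\to\rho$ that are not beaten by $\hat\rho$ and satisfy $|\rho/\hat\rho-1|\ge\varepsilon$. We show that $\rho/\hat\rho\to1$, which is a contradiction.

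**Reduction to strong resampling.** We claim that $x\varphi(b_0)=o(1)$ as $\rho_0\to0$, uniformly over the $x$ admissible for $\rho$.

For the overlap, this follows from (20), because $\alpha\theta\varphi(b_0)=o(1)$ at $\hat\rho$.

For the balanced accuracy, $\alpha(\epsilon_++\epsilon_-)\le C$ at $\hat\rho$, with $C$ independent of $\rho_0$. Since $\rho_\alpha$ is not beaten, (20) provides pairs $(R,b)$ with $\alpha\theta\ge x/2$ and $\alpha(\epsilon_++\epsilon_-)\le2C$. By (18), they have $R>0$ and bounded $\alpha\theta$ and $s$. Passing to the limit as in (17),
$$\frac{x\varphi(b_0)}2\,\min_s\Big[\frac{\Psi(s)}{\rho_0}+\frac{\Psi(-s)}{1-\rho_0}\Big]\le2C.$$
The minimum diverges as $\rho_0\to0$, which proves the claim.

By the two admissible choices at the end of Appendix F.1, we get $\rho<1$ and $\Omega\to\infty$. So Theorem 1 and Appendices F.2–F.3 apply to both $\rho$ and $\hat\rho$. For suitable solutions of (21), the limiting error at $\rho$ is then at most that at $\hat\rho$. Hats denote quantities at $\hat\rho$, and $\zeta=\nu/\hat\nu$.

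**Overlap.** By (22), $(1+\nu)x_-\le(1+\hat\nu)\hat x_-$. To leading order this reads
$$1+\nu\le(1+o(1))(\log\Omega/\Lambda)^{p/2}.$$
It forces $\nu\to0$ and $\log\Omega\sim\Lambda$, so $s^2\sim\hat s^2\sim2\Lambda$. Now (23) gives
$$\log\frac{\hat x_-}{x_-}=\frac p{2\Lambda}\big((1+o(1))\log\zeta+o(1)\big).$$
Since $\hat\nu\sim p/(2\Lambda)$, the inequality becomes
$$(1+o(1))\zeta-1-(1+o(1))\log\zeta\le o(1).$$
Hence $\zeta\to1$.

**Balanced accuracy at $T=0$.** The expression (24) must be $O(1/\Lambda)$. So $\rho$ stays away from 0 and 1, and $\log\Omega\sim\Lambda$. The bracket in (24) has its unique minimum at $\nu=\sqrt{3/2}$. Therefore $\rho\to3-\sqrt6$.

**Balanced accuracy at $T>0$.** The bracket in (25) must be at most $1+o(1)$. So $\nu\to0$ and $\nu s^2\to\infty$. These imply $\nu\ge1/\Lambda$ eventually, and hence $s^2\sim2\Lambda$. Since $\hat\nu^2\sim K/(2\Lambda)$, the bracket equals
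$$1-\frac{\gamma_1T}{\sqrt{2\Lambda}}+\hat\nu\big[(1+o(1))(\zeta+1/\zeta)+o(1)\big].$$
Comparison with $\zeta=1$ gives $\zeta\to1$. This completes the proof of Theorem 3. ∎
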